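# A Short Proof of the Query Bound for Learning-based Group Testing

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Group testing recovers $n$ binary labels by asking about pools of items, and it is cheap when few of the labels are exceptional. The manuscript *Learning-based Group Testing and Histogram Query* [1] extends this saving to dense labels that come from a known hypothesis class of VC-dimension $d$. Its algorithm AdpLGT fits a hypothesis to the labels recovered so far, and then uses group testing to find the mistakes of that hypothesis on the next segment of the data. A query may search a pool for either label. The main theorem of [1] states that $\ell+1$ rounds and $O(d\,\ell\, n^{1/(\ell+1)}(\log n)^2)$ queries suffice.

The proof in [1], the only one we know of, passes through error rates. It imports the PAC sample complexity theorem and a group testing bound, and combines them in an optimization problem with $2\ell+1$ variables. This note proves the same theorem, for the same algorithm, from one observation: *in a random order of the items, the $(k+1)$-th mistake of a hypothesis rarely comes soon after its first.* This controls all rounds at once, without error rates, concentration inequalities or optimization. Every fact used is proved below. We also show, by an independent argument of similar length, that a different algorithm in the same model saves a factor of $\log n$ and never fails.

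## 2 Main Results

Section 2.1 proves the main theorem of [1] and its corollary for histogram queries. Section 2.2 gives the sharper variant. The agnostic and non-adaptive results of [1] are not treated.

### 2.1 Learning-based Adaptive Query

Let $n\ge2$ and $d,\ell\ge1$. We know the side information $x_1,\dots,x_n$ and a class $\mathcal H$ of VC-dimension at most $d$. We identify each hypothesis with its vector of predictions, and write

$$\mathcal C=\{(h(x_1),\dots,h(x_n)) : h\in\mathcal H\}\subseteq\{0,1\}^n .$$

The *realizable assumption* says that the unknown label vector $\mathbf y$ lies in $\mathcal C$. No distribution on the $x_j$ is assumed.

A *query* names a pool of items and a label, and asks whether that label occurs in the pool. AdpLGT needs both kinds of query, since it searches $h^{-1}(0)$ for ones and $h^{-1}(1)$ for zeros (see also Remark 5). An item $j$ is a *mistake* of $h$ if $h(x_j)\ne y_j$, and a pool is *clean* for $h$ if it contains no mistake. Two queries decide whether a pool $P$ is clean: search $P\cap h^{-1}(0)$ for a one and $P\cap h^{-1}(1)$ for a zero.

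The VC-dimension enters only through a weak form of the Sauer–Shelah lemma [2]:

$$|\mathcal C|\le (n+1)^d. \tag{1}$$

Here is the usual induction, over all $n,d\ge0$. If $n=0$ or $d=0$, there is at most one vector. Otherwise delete the last coordinate. The shortened vectors have VC-dimension at most $d$. Those obtained twice have VC-dimension at most $d-1$, because any set they shatter is shattered by $\mathcal C$ together with the last coordinate. Hence $|\mathcal C|\le n^d+n^{d-1}\le(n+1)^d$.

For a failure probability $\delta\in(0,1)$, put

$$r=\big\lceil n^{\frac1{\ell+1}}\big\rceil,\qquad k=\Big\lceil r\ln\frac{2(n+1)^d}{\delta}\Big\rceil,\qquad t=\Big\lceil 4k\ln\frac{2n}{\delta}\Big\rceil ,$$

and define the segment sizes by

$$n_1+\dots+n_i=\min(r^i,n),\qquad i=1,\dots,\ell+1 .$$

Algorithm 1 is AdpLGT with these sizes. Its random segments are generated by cutting up one random order. For the ordinary group testing routine, which [1] leaves unspecified, we take the standard one: random pools with the decoder known as COMP [3].

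**Algorithm 1** AdpLGT of [1], with the group testing routine written out

```
Input: x_1, ..., x_n, the class H, and query access to y.
Output: The recovered labels.
Put the items in uniformly random order;
Cut the order into segments S_1, ..., S_{ℓ+1} of sizes n_1, ..., n_{ℓ+1};
for i = 1 to ℓ+1, skipping empty segments, do
    h_i ← any empirical risk minimizer (ERM) on the labels recovered so far;
    Draw t pools, putting each item of S_i in each pool
        independently with probability 1/(2k);
    Query which of these pools are clean for h_i;
    Label j in S_i by h_i(x_j) if j lies in a clean pool,
        and by 1 − h_i(x_j) otherwise;
end for
```

**Theorem 1 (AdpLGT under the Realizable Assumption)** *For every $\mathbf y\in\mathcal C$ and every ERM rule, Algorithm 1 recovers $\mathbf y$ with probability at least $1-\delta$. It uses at most $\ell+1$ rounds and $2(\ell+1)t$ queries of the two kinds above. For constant $\delta$, and also for $\delta=1/n$, the number of queries is*

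$$O\big(d\cdot\ell\cdot n^{\frac1{\ell+1}}\cdot(\log n)^2\big).$$

**Proof.** Each round makes at most $2t$ simultaneous queries. For the stated values of $\delta$ we have $t=O(rd(\log n)^2)$, and $r\le2n^{1/(\ell+1)}$. It remains to prove correctness.

*The order.* Fix $h\in\mathcal C$ with more than $k$ mistakes, and let $b$ be the position of its $(k+1)$-th mistake in the random order. Call $h$ *misleading* if it has no mistake in the first $\lceil b/r\rceil$ positions. Given $b$, its first $k$ mistakes occupy a uniformly random $k$-subset of $\{1,\dots,b-1\}$. Therefore

$$\mathbb P\{h\text{ is misleading}\mid b\}=\frac{\binom{b-1-\lceil b/r\rceil}{k}}{\binom{b-1}{k}}\le\Big(1-\frac1r\Big)^k\le\frac{\delta}{2(n+1)^d}. \tag{2}$$

By (1), with probability at least $1-\delta/2$ no hypothesis is misleading. Fix such an order.

*The pools.* Consider round $i$, and suppose that all earlier rounds were correct. Then $h_i$ has at most $k$ mistakes in $\mathcal S_i$. For $i=1$ this holds because $n_1\le r\le k$. For $i>1$, realizability makes $h_i$ correct on the first $r^{i-1}$ positions, so a $(k+1)$-th mistake at a position $b\le r^i$ would make it misleading.

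A mistake of $h_i$ lies in no clean pool, so it receives the right label. Now take any other item of $\mathcal S_i$. Each pool independently contains this item and is clean with probability at least

$$\frac1{2k}\Big(1-\frac1{2k}\Big)^k\ge\frac1{4k}.$$

So the item is mislabeled with probability at most $e^{-t/(4k)}\le\delta/(2n)$. Thus round $i$ is the first incorrect round with probability at most $n_i\delta/(2n)$. These bounds sum to $\delta/2$, and the total failure probability is at most $\delta$. ■

**Corollary 2** *Theorem 1 also holds for histogram queries, which return the number of ones in a pool.*

**Proof.** That number and the size of the pool determine which labels occur in it. ■

**Remark 3** Theorem 1 of [1] is worded in terms of "time complexity", but its proof counts queries, as we do. The last display of that proof has exponent $1/\ell$. We have proved the stronger exponent $1/(\ell+1)$ from its statement.

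The algorithm and the geometric growth of the segments come from [1]. Estimate (2) adapts the permutation count in the classical double sampling argument [4, 5, 6]. To reach the PAC theorem, that argument also introduces a ghost sample, applies a concentration bound to it, and solves an implicit inequality for the sample size. A complete proof along the lines of [1] then needs a further step to turn each error rate back into a number of mistakes in the actual segment. Counting mistakes directly removes all of these steps. Conditioning on the position of the $(k+1)$-th mistake also replaces the $\ell$ separate learning guarantees by a single event.

### 2.2 Learning-based Adaptive Query without Segments

If the algorithm may be changed, the two estimates above can be replaced by one. We draw pools from the whole dataset, and use each round to divide a bound on the Hamming distance from the current hypothesis to $\mathbf y$ by $r$.

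Say that a pool *separates* $u,v\in\mathcal C$ *relative to* $h$ if exactly one of $u,v$ agrees with $h$ on the whole pool. Keep $r=\lceil n^{1/(\ell+1)}\rceil$, and put $s=\lfloor20\,rd\ln(n+1)\rfloor+1$.

**Algorithm 2** Learning-based group testing without segments

```
Input: The set C and query access to y.
Output: The recovered labels.
h ← any member of C;
for D = r^{ℓ+1}, r^ℓ, ..., r do
    Find s pools such that every pair u, v in C with dist(u,h) ≤ D and
        dist(u,v) ≥ D/r is separated, relative to h, by one of them;
    Query which of these pools are clean for h;
    h ← any member of C which, as the true label vector,
        would make exactly the same pools clean;
end for
output h;
```

**Theorem 4 (Deterministic Recovery under the Realizable Assumption)** *Algorithm 2 recovers every $\mathbf y\in\mathcal C$ in $\ell+1$ rounds, using at most*

$$2(\ell+1)s=O\big(d\cdot\ell\cdot n^{\frac1{\ell+1}}\cdot\log n\big)$$

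*queries of the two kinds in Section 2.1, or as many histogram queries.*

**Proof.** We first show that the required pools exist. Fix a pair $u,v$ as in the algorithm. Take the two sets of coordinates on which $u$ and $v$ differ from $h$, and name them $A,B$ so that $|A|\le|B|$. Then

$$|A|\le D,\qquad |B\setminus A|\ge\tfrac12|A\triangle B|=\tfrac12\operatorname{dist}(u,v)\ge\frac D{2r}.$$

Form a pool by including each item independently with probability $1/(2D)$. It separates $u,v$ if it misses $A$ and meets $B\setminus A$. These two events are independent, and $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. So the pool separates the pair with probability at least

$$\frac12\big(1-e^{-1/(4r)}\big)\ge\frac1{2(4r+1)}\ge\frac1{10r}.$$

By (1), $s$ independent pools leave some required pair unseparated with probability at most $(n+1)^{2d}e^{-s/(10r)}<1$. Suitable pools therefore exist, and exhaustive search finds them without making any query.

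Initially $\operatorname{dist}(\mathbf y,h)\le n\le r^{\ell+1}$. Suppose a round starts with $\operatorname{dist}(\mathbf y,h)\le D$. The update is possible, since $\mathbf y$ itself qualifies. None of the pools separates the new hypothesis from $\mathbf y$ relative to the old one, so its distance from $\mathbf y$ is less than $D/r$. After the last round the distance is less than $1$, and the output is $\mathbf y$. ■

The separation estimate is essentially the one used for group testing on general set systems by Gonen, Langberg and Sprintson [7] and by De Bonis [8, Theorem 2]. De Bonis also applies such estimates over several stages [8, 9]. Here the pools test disagreement with the current hypothesis, which lets the estimate be iterated even when the labels are dense. With no limit on the number of rounds, Kontonis, Ma and Tzamos [10] obtain $O(d\log n)$ queries using the same two-query test of agreement.

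**Remark 5** Both kinds of query are necessary for Theorems 1 and 4, and hence for the theorem of [1]. Let $\mathcal C$ consist of the vectors with exactly one zero, so that $d=1$. If queries can only search for ones, every pool of two or more items gives a positive answer. Then $q$ queries locate a uniformly random zero with probability at most $(q+1)/n$.

Both theorems bound queries rather than computation. Algorithm 1 makes at most $\ell+1$ calls to an ERM routine and otherwise runs in polynomial time. Algorithm 2 searches $\mathcal C$ exhaustively, and we claim no efficient implementation of it.
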